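# A Batch-Size Threshold for Dimension-Free Convergence to First-Order Equilibria in Adversarial Training Without Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for adversarial training usually assume that the inner maximization is concave or can be solved almost globally. We ask what is possible when the loss is only smooth and the attack is only local. The goal is a first-order equilibrium: a model that is $\varepsilon$-stationary against perturbations, one per example, that are themselves approximately stationary. We show that the size $N$ of the full batch decides whether the cost depends on the dimension.

Suppose $N\ge 3600H^2/\varepsilon^2$, where $H$ bounds how far an attack can move a per-example gradient. Then a deterministic distributed algorithm reaches equilibrium in $2^{O(\rho\Gamma/\varepsilon^2)}$ rounds, up to dimension-free polynomial factors. Here $\rho$ is the weak convexity constant in the model, and $\Gamma$ is the attack's optimality gap or, failing that, the initial robust loss.

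Two worst-case lower bounds show that the order of the threshold and the order of the exponent are both optimal for normalized losses. The best squared residual after $T$ gradient queries, over all dimensions, is
$$\Theta\big(1/\log T+1/N\big).$$
This rate holds when $N\le\sqrt T$ and both the smoothness constant and the inverse attack tolerance lie between a power of $\log T$ and a small power of $T$.

## 1 Introduction

Adversarial training (AT) [Madry et al., 2018] minimizes the average loss of a model on worst-case perturbations of its training examples. In practice the perturbations come from a local search such as projected gradient descent (PGD), run on a loss that is not concave in the input.

Most theory describes a different situation. Zhang et al. [2022] scaled AT to large batches over many machines, in a framework called distributed adversarial training (DAT). They proved a dimension-free convergence rate under the assumption that the loss is strongly concave in the perturbation. Without concavity, the standard analysis needs an attack whose value is within $\Gamma$ of the global maximum, and its bound on the squared gradient stops at a floor proportional to $\Gamma$ [Jin et al., 2020].

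**Motivation and challenges.** *First*, one would like a guarantee that a local attack can deliver. The natural one says that training has converged: neither a model update nor a further attack step makes progress. *Second*, this goal is intractable for general smooth min-max problems, where it takes exponentially many queries [Bernasconi et al., 2026]. *Third*, AT has structure that general min-max problems lack. As Zhang et al. [2022] stress, each example has its own maximization. In their bound, a large batch reduces gradient noise. We show that it has a second role, even with exact gradients: it lets the attacker blend two attacks by applying them to different examples.

**Contributions.**

***(i)*** We give *rollback adversarial training*. For smooth nonnegative losses and $N\gtrsim H^2/\varepsilon^2$, it reaches a first-order equilibrium in a number of rounds independent of the model and input dimensions. It accepts any attack routine and ends at perturbations that this routine can barely improve. Its cost is exponential only in $\rho\Gamma/\varepsilon^2$ (Theorem 1).

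***(ii)*** We prove that this exponent is optimal up to a constant, for every $N$ and all randomized algorithms. The hard instances have dimension, smoothness and inverse attack tolerance polynomial in $1/\varepsilon$ (Theorem 2).

***(iii)*** We prove that the threshold on $N$ is optimal up to a constant for normalized losses. Below it, there is no dimension-free algorithm, even at constant accuracy (Theorem 3). Corollary 1 combines the three theorems into one rate.

## 2 Related Work

**Convergence of robust training.** Sinha et al. [2018], Wang et al. [2019] and Zhang et al. [2022] use strong concavity, at least locally. Gao et al. [2019] use overparametrization. Madry et al. [2018] observed that the local maxima found by PGD have similar values, which suggests that $\Gamma$ is often small.

**Nonconvex-nonconcave algorithms.** Polynomial rates are known under extra conditions. Examples are a Polyak–Łojasiewicz inequality [Nouiehed et al., 2019], a weak Minty solution [Diakonikolas et al., 2021], and regularity near the maximizer's stationary points [Dong et al., 2026]. Daskalakis et al. [2023] prove convergence under nondegeneracy conditions, without a dimension-free rate. Mangoubi and Vishnoi [2021] change the solution concept.

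Our algorithm uses a proximal center, as does smoothed gradient descent-ascent [Zhang et al., 2020]. Replacing a mixture by one choice per agent is the Shapley–Folkman principle, used algorithmically by Bonnans et al. [2023]. The rollback rule and its analysis are, to our knowledge, new.

**Lower bounds.** Daskalakis et al. [2021] proved hardness under joint constraints. Under product constraints, Bernasconi and Castiglioni [2026] proved PPAD-hardness, and Bernasconi et al. [2026] proved an exponential query bound at accuracy $1/\mathrm{poly}(d)$. Those results concern a single maximization. Theorem 2 uses a different construction and holds for any number of independent maximizations.

Theorem 3 builds on the gadget of Bernasconi and Castiglioni and on hidden-path fixed-point problems [Hirsch et al., 1989; Rubinstein, 2016]. Our addition is an averaged analysis in which all parameters are constant. Bernasconi et al. [2026] ask whether constant accuracy admits a $\mathrm{poly}(d)$-query algorithm. For $N=1$, Theorem 3 says no in the Euclidean normalization used here. We do not address their coordinatewise criterion on the unit cube. Both lower bounds hide directions by the standard argument of Carmon et al. [2020].

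## 3 Problem Formulation

**Distributed AT.** Workers hold $N$ examples in total, for instance $M$ workers with $B$ examples each. Every round uses all $N$. The model $\theta$ lies in a closed convex set $\Theta\subseteq\mathbb R^d$. Example $i$ has a perturbation $\delta_i$ in a compact convex set $\mathcal D\subset\mathbb R^n$ and a loss $\phi_i(\theta,\delta_i)$, which may include a clean-loss term and weight decay. We call $\delta=(\delta_1,\dots,\delta_N)$ a *table* and set
$$F(\theta,\delta)=\frac1N\sum_{i=1}^N\phi_i(\theta,\delta_i),\qquad \Psi(\theta)=\max_\delta F(\theta,\delta).$$

**Assumptions.** Write $|\cdot|$ for the Euclidean norm.

- **(A1)** Each $\phi_i$ is nonnegative and has an $L$-Lipschitz gradient on $\Theta\times\mathcal D$. The initial model satisfies $\Psi(\theta_0)\le\Delta$.
- **(A2)** Each $\phi_i(\cdot,\delta_i)+\frac\rho2|\cdot|^2$ is convex, where $0<\rho\le L$.
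- **(A3)** For some $H>0$, $|\nabla_\theta\phi_i(\theta,\delta_i)-\nabla_\theta\phi_i(\theta,\delta_i')|\le H$ for all arguments.

A1 implies A2 with $\rho=L$ and A3 with $H=L\,\mathrm{diam}(\mathcal D)$. We keep separate constants because they play different roles.

**First-order equilibrium.** With $\Pi$ denoting Euclidean projection, define the residuals
$$\mathcal R_\theta=\rho\,\big|\theta-\Pi_\Theta(\theta-\nabla_\theta F/\rho)\big|,\qquad \mathcal R_\delta^2=\frac{L^2}N\sum_i\big|\delta_i-\Pi_{\mathcal D}(\delta_i+\nabla_\delta\phi_i/L)\big|^2 .$$
A pair $(\theta,\delta)$ is an *$(\varepsilon,\nu)$-equilibrium* if $\mathcal R_\theta\le\varepsilon$ and $\mathcal R_\delta\le\nu$.

**Attack routine.** The user may supply any deterministic routine $\mathcal A(\theta,\delta)$ that acts example by example and returns a table. It can be PGD with restarts, an ensemble of attacks, or the identity. Put $\gamma=\varepsilon^2/(180\rho)$. A pair is *settled* if
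$$\mathcal R_\delta\le\nu\quad\text{and}\quad F(\theta,\mathcal A(\theta,\delta))\le F(\theta,\delta)+\gamma .$$
A number $\Gamma\ge0$ is *admissible* if $\Gamma=\Delta$, or if $\Psi(\theta)\le F(\theta,\delta)+\Gamma$ at every settled pair. So an admissible value is always available. If $\mathcal A$ is within $\Gamma_0$ of the global maximum, then $\Gamma_0+\gamma$ is admissible.

## 4 Methodologies

A local attack can miss a strong perturbation at one model and find it at the next. The apparent progress between the two models was then false. Our algorithm carries the new perturbations back to the earlier model and trains again from there.

**Checkpoints.** For a checkpoint $w\in\Theta$ and a table $\delta$, let
$$h_{w,\delta}(\theta)=F(\theta,\delta)+\rho|\theta-w|^2 .$$
This function is $\rho$-strongly convex. Call $z\in\Theta$ a *$\zeta$-minimizer* of $h$ if $\langle\nabla h(z),\theta-z\rangle\ge-\zeta|\theta-z|$ for all $\theta\in\Theta$. The workers compute one by projected gradient descent from $w$, averaging their gradients in each round. The parameters are
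$$r=\frac{\varepsilon}{3\rho},\quad N_0=\Big\lceil\frac{3600H^2}{\varepsilon^2}\Big\rceil,\quad \alpha=\frac{\rho}{3L^2},\quad \zeta=\min\Big\{\frac{\varepsilon}{300\sqrt{N_0}},\frac{\rho\nu}{4L}\Big\}.$$
Note that $\gamma=\rho r^2/20$. Fix a partition of the examples into $N_0$ groups of size at most $2N/N_0$.

**Algorithm 1 (rollback AT).** Set a global level $b=\Delta+\gamma$ and call $\mathrm{Train}(\theta_0,\delta,b)$ with any table $\delta$.

$\mathrm{Train}(w,\delta,\mathit{cap})$ repeats the following loop. It computes a $\zeta$-minimizer $z$ of $h_{w,\delta}$, sets $v=h_{w,\delta}(z)$, and executes the first case that applies.

1. *Roll back.* If $v>\mathit{cap}$, return $\delta$ to the caller.
2. *Attack step.* If $\mathcal R_\delta(z,\delta)>\nu$, set $\delta_i\leftarrow\Pi_{\mathcal D}(\delta_i+\alpha\nabla_\delta\phi_i(z,\delta_i))$ for all $i$.
3. *Swap.* If $F(z,\mathcal A(z,\delta))>F(z,\delta)+\gamma$, adopt the output of $\mathcal A$ on the one group where it gains most.
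4. *Halt.* If $|z-w|\le r$, stop and output $(z,\delta)$.
5. *Commit.* If $v\le b-2\Gamma-2\gamma$, discard all active calls, set $b\leftarrow b-\Gamma-\gamma$, and call $\mathrm{Train}(w,\delta,b)$.
6. *Branch.* Otherwise, let $\delta'=\mathrm{Train}(z,\delta,v-\gamma)$ and set $\delta\leftarrow\mathrm{Cross}(w,\delta,\delta')$.

**Crossover.** $\mathrm{Cross}(w,\delta,\delta')$ first computes a $\zeta$-minimizer $\bar z$ of
$$\bar h=\tfrac34h_{w,\delta}+\tfrac14h_{w,\delta'}.$$
Let $g_i=\nabla_\theta\phi_i(\bar z,\delta_i')-\nabla_\theta\phi_i(\bar z,\delta_i)$. It then splits the examples into sets $I_1,\dots,I_4$ such that
$$\Big|\sum_{i\in I_k}g_i-\frac14\sum_{i=1}^Ng_i\Big|\le H\sqrt N\qquad(k=1,\dots,4).\tag{1}$$
Lemma 2 finds such a split in one round. Let $\delta^k$ equal $\delta'$ on $I_k$ and $\delta$ elsewhere. The result is the table $\delta^k$ that maximizes $F(\bar z,\delta^k)$.

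Tables stay with the workers. In each round a worker sends $O(1)$ vectors in $\mathbb R^d$ and $O(N_0)$ scalars. Per example, it makes $O(1)$ gradient evaluations and at most one call to $\mathcal A$.

## 5 Convergence Analysis

**Technical challenges.** The robust loss $\Psi$ cannot serve as a potential, because a local attack cannot evaluate it. The attacked loss cannot serve either, because it rises whenever a stronger attack appears. We use the whole stack of checkpoint values. These values decrease by at least $\gamma$ along the stack, and every rollback raises the parent's value by at least $\gamma$. The stack therefore behaves like a binary counter with $O(1+\Gamma/\gamma)$ digits.

**Convergence rate.**

**Theorem 1.** *Assume A1–A3, let $\Gamma$ be admissible, and let $N\ge N_0$. Algorithm 1 outputs a settled $(\varepsilon,\nu)$-equilibrium with $F(\theta,\delta)\le\Delta+\gamma$. It uses*
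$$O\!\left(2^{360\rho\Gamma/\varepsilon^2}\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)^2\Big(N_0+\frac{L^2\varepsilon^2}{\rho^2\nu^2}\Big)\frac L\rho\,\Lambda\right)$$
*rounds, where $\Lambda=\log\big(2+L(H+\varepsilon+\sqrt{\rho\Delta})/(\rho\zeta)\big)$.*

When $\Gamma=O(\varepsilon^2/\rho)$, the bound is polynomial. For larger $\Gamma$ the residual keeps decreasing, but slowly. If the polynomial factors are at most $\sqrt T$, then $T$ rounds give
$$\mathcal R_\theta^2=O\Big(\frac{\rho\Gamma}{\log T}+\frac{H^2}N\Big).$$

**Lower bounds.** A *query* returns the value and gradient of one $\phi_i$ at one point. Algorithms may be randomized and may compute freely between queries. An instance is *normalized* if $0\le\phi_i\le1$, $\mathcal D$ is an $\ell_\infty$ ball, and A1–A3 hold with $\rho=\Delta=H=1$. Below, $c$ and $C$ are positive absolute constants.

**Theorem 2.** *Let $K\ge C$ be an integer and let $N$ be arbitrary. For every algorithm making at most $2^K-2$ queries, there is a normalized instance with $d,n,L\le K^C$ on which, with probability at least $2/3$, the output is not a $(c/\sqrt K,\,K^{-C})$-equilibrium.*

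Multiplying the loss by $\Gamma$ and the domains by $\sqrt{\Gamma/\rho}$ turns this into a lower bound of $2^{\Omega(\rho\Gamma/\varepsilon^2)}$ queries, with $H=\sqrt{\rho\Gamma}$.

**Theorem 3.** *Let $m\ge C$ be an integer and let $N\le e^{cm}$. For every algorithm making at most $e^{cm}$ queries, there is a normalized instance with $L=1$, $d\le CNm^2$ and $n\le Cm^2$ on which, with probability at least $2/3$, the output is not a $(c/\sqrt N,\,c)$-equilibrium.*

Both theorems remain true if a larger $L$ is used to define $\mathcal R_\delta$. Theorems 1 and 3 locate the threshold. For fixed small $\varepsilon$ and $\nu$, a dimension-free query bound exists when $N\ge C/\varepsilon^2$ and does not exist when $N\le c/\varepsilon^2$.

**Corollary 1.** *Let $T\ge C$ and $N\le\sqrt T$, and let $L$ and $1/\nu$ lie in $[(\log T)^C,T^c]$. Let $\varepsilon_*$ be the infimum of those $\varepsilon$ for which some $T$-query algorithm finds an $(\varepsilon,\nu)$-equilibrium, with probability at least $1/2$, on every normalized $L$-smooth instance of every dimension. Then*
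$$\varepsilon_*^2=\Theta\Big(\frac1{\log T}+\frac1N\Big).$$

**Proof.** Apply Theorem 1 with $\Gamma=1$, with $\mathcal A$ the identity, and with $\varepsilon^2$ a large constant times $1/\log T+1/N$. Then $N\ge N_0$ and the exponential factor is at most $T^{1/4}$. The other factors are at most $L^3\nu^{-2}\,\mathrm{polylog}\,T$, and a round costs $O(N)$ queries. The total is at most $T$ when $c$ is small. For the lower bound, use Theorem 2 with $K=\lceil\log_2(T+2)\rceil$ and Theorem 3 with $m=\lceil C\log T\rceil$. ∎

## 6 Conclusions

With enough independently perturbed examples, AT can reach a first-order equilibrium at a dimension-free cost without any concavity. The required batch size and the logarithmic rate are optimal in the regimes stated above.

The results have limits. An equilibrium is not a robustness certificate, since an undiscovered attack may exist. Algorithm 1 uses exact full-batch gradients, without quantization or layerwise learning rates, and we report no experiments. The hard losses are explicit constructions rather than neural networks. Finally, Theorem 2 uses $L\gg\rho$ and $\nu\ll\varepsilon$, so we do not determine the best exponent when $L=\rho$ and $\nu=\varepsilon$.

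# Supplementary Materials

Notation introduced in an appendix is local to it.

## A Proof of Theorem 1

### A.1 Preliminaries

**Lemma 1.** *Let $z$ be a $\zeta$-minimizer of $h$. Let $\tilde h$ be $\rho$-strongly convex with $|\nabla\tilde h(z)-\nabla h(z)|\le\kappa$. Then, for all $\theta\in\Theta$,*
$$\tilde h(\theta)\ge\tilde h(z)-(\zeta+\kappa)|\theta-z|+\frac\rho2|\theta-z|^2\ge\tilde h(z)-\frac{(\zeta+\kappa)^2}{2\rho}.$$

**Proof.** Apply strong convexity at $z$, then minimize over $|\theta-z|$. ∎

**Lemma 2.** *A split satisfying (1) can be found in one round.*

**Proof.** For $k\in[4]$, let $X_i^k=\big((\mathbf 1_{l=k}-\frac14)g_i\big)_{l\in[4]}\in\mathbb R^{4d}$. Then $\sum_kX_i^k=0$ and $|X_i^k|^2\le H^2$.

A worker processes its examples in order. It gives example $i$ a label $k$ for which $X_i^k$ has nonpositive inner product with the running sum. Each example then adds at most $H^2$ to the squared norm of that sum.

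The four cyclic relabelings of a worker's sum also add to zero. So the server can choose one relabeling per worker by the same rule. The total has squared norm at most $NH^2$. ∎

### A.2 Progress at a checkpoint

**Lemma 3.** *Suppose Case 2, 3 or 6 replaces $\delta$ by $\delta^+$. Then $\min_\Theta h_{w,\delta^+}$ exceeds $v$ by at least $\rho\nu^2/(10L^2)$, $\gamma/(2N_0)$ or $\gamma$, respectively.*

**Proof.** *Case 2.* Let $a^2=\frac1N\sum_i|\delta_i^+-\delta_i|^2$. The norm of the gradient mapping does not decrease as the step shrinks. Since $\alpha\le1/L$, this gives $a\ge\alpha\nu$. The step raises $F(z,\cdot)$ by at least $(1/\alpha-L/2)a^2$ and changes $\nabla_\theta F(z,\cdot)$ by at most $La$. By Lemma 1, the gain is at least
$$\Big(\frac1\alpha-\frac L2-\frac{L^2}\rho\Big)a^2-\frac{\zeta^2}\rho\ \ge\ \frac{\alpha\nu^2}2-\frac{\rho\nu^2}{16L^2}\ \ge\ \frac{\rho\nu^2}{10L^2}.$$

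*Case 3.* The best group raises $F(z,\cdot)$ by at least $\gamma/N_0$ and changes the gradient by at most $2H/N_0$. Lemma 1 loses at most $(\zeta^2+4H^2/N_0^2)/\rho\le2\gamma/(5N_0)$.

*Case 6.* The child call returned because its value exceeded $v-\gamma$. By Lemma 1, $h_{z,\delta'}\ge v-\gamma-\zeta^2/(2\rho)$ on all of $\Theta$. Put $D=|z-w|>r$ and $t=|\theta-z|$. Since $|\theta-w|^2-|\theta-z|^2\ge D^2-2tD$,
$$h_{w,\delta'}(\theta)\ge v-\gamma-\frac{\zeta^2}{2\rho}+\rho D^2-2\rho tD,\qquad h_{w,\delta}(\theta)\ge v-\zeta t+\frac\rho2t^2.$$
Average these with weights $\frac14$ and $\frac34$, and minimize over $t$. Using $\zeta\le\rho r/100$ and $\gamma=\rho r^2/20$, we get
$$\bar h(\theta)\ge v+\frac{\rho D^2}4-\frac{(\rho D+3\zeta/2)^2}{6\rho}-\frac\gamma4-\frac{\zeta^2}{8\rho}\ge v+0.065\rho r^2 .$$

The four functions $h_{w,\delta^k}$ average to $\bar h$, so the chosen one is at least $\bar h(\bar z)$ at $\bar z$. By (1), its gradient there is within $H/\sqrt N\le\rho r/20$ of $\nabla\bar h(\bar z)$. Lemma 1 loses at most $0.0018\rho r^2$, which leaves more than $\gamma$. ∎

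### A.3 Counting rounds

**Phases.** A phase is the period between commits. Let $U(w)=\min_\theta\{\Psi(\theta)+\rho|\theta-w|^2\}$. We claim that the root checkpoint $w$ of each phase satisfies $U(w)+\gamma\le b$.

This holds initially by A1. If $\Gamma=\Delta$, the commit threshold is negative and no commit occurs. Otherwise, a commit happens at a settled pair, so
$$U(w)\le\Psi(z)+\rho|z-w|^2\le v+\Gamma\le(b-\Gamma-\gamma)-\gamma,$$
which proves the claim.

At the root, $v\le U(w)+\zeta^2/(2\rho)\le b$, so the root never returns. Also $b\ge\gamma$ throughout, so there are at most $1+\Delta/(\Gamma+\gamma)$ phases.

**Calls per phase.** Label each branching by the integers $\lfloor v_0/\gamma\rfloor,\dots,\lfloor v_t/\gamma\rfloor$. Here $v_0,\dots,v_{t-1}$ are the values at which the active ancestor calls branched, and $v_t$ is the current value. The caps force $v_{s+1}\le v_s-\gamma$. Hence the label is strictly decreasing and is determined by its set of entries.

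By Lemma 3, two branchings within one call have values at least $\gamma$ apart. Induction on $t$ shows that distinct branchings in a phase have distinct labels. All branching values lie in $(b-2\Gamma-2\gamma,b]$, so at most $2\Gamma/\gamma+4$ integers occur. A phase therefore contains at most $2^{2\Gamma/\gamma+4}$ calls, and $2\Gamma/\gamma=360\rho\Gamma/\varepsilon^2$.

**Iterations per call.** Every iteration but the last has $0\le v\le\Delta+\gamma$. By Lemma 3, a call has
$$O\big((1+\Delta/\gamma)(N_0+L^2\gamma/(\rho\nu^2))\big)$$
iterations.

**Rounds per iteration.** Each call starts with a table for which $\min h_{w,\delta}\le\Delta+\gamma$. Since $F\ge0$, the minimizer is within $\sqrt{(\Delta+\gamma)/\rho}$ of $w$. Changing or averaging tables moves the minimizer by at most $H/\rho$, by A3.

Projected gradient descent with step $1/(3L)$ contracts the squared distance to the minimizer by a factor $1-\rho/(3L)$. Its iterate $x_{k+1}$ is a $6L|x_{k+1}-x_k|$-minimizer. So $O((L/\rho)\Lambda)$ rounds suffice per iteration. Multiplying the four counts gives the stated bound.

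**The output.** In Case 4 the pair is settled and $F(z,\delta)\le v\le\Delta+\gamma$. Moreover,
$$\langle\nabla_\theta F(z,\delta),\theta-z\rangle\ge-(\zeta+2\rho r)|\theta-z|\qquad\text{for all }\theta\in\Theta .$$
At $\theta=\Pi_\Theta(z-\nabla_\theta F/\rho)$, the left side is at most $-\rho|\theta-z|^2$. Hence $\mathcal R_\theta\le\zeta+2\rho r\le\varepsilon$. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Let $x,x'$ lie in a closed convex set, let $a>0$, and put $x^+=\Pi(x+g/a)$. The projection inequality gives $\langle g,x'-x^+\rangle\le a|x^+-x|\,|x'-x|$. Therefore
$$\langle g,x'-x\rangle\le\big(|g|/a+|x'-x|\big)\cdot a|x^+-x|.\tag{2}$$
Thus a feasible improving direction forces a large residual, for every $a\ge1$. It suffices to build losses for which the range, $\rho$ and $H$ are absolute constants, and then to divide by a constant. We bound success probabilities over a random instance; averaging then gives a fixed instance.

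Take $K$ sufficiently large and set
$$Q=2^K-1,\quad\tau=\frac1{20K},\quad R=K^2,\quad R'=K^8,\quad\eta=K^{-7},\quad m_1=\frac{2R^2}{\tau^2},\quad m_2=2R'^2.$$

Choose a prime $q\in[K^{18},2K^{18}]$. A *codeword* is the unit-normalized indicator vector in $\mathbb R^{q^2}$ of the graph of a polynomial of degree less than $K$ over $\mathbb F_q$ [Nisan and Wigderson, 1994]. There are $q^K$ codewords, with pairwise inner products in $[0,K/q]$. By Gershgorin's theorem, any $m_2+1$ of them have a Gram matrix of norm at most 2. Consequently:

- if $|\theta|\le R$, at most $m_1$ codewords $u$ have $\langle u,\theta\rangle\ge\tau$;
- if $|y|\le R'$, at most $m_2$ codewords $u$ have $\langle u,y\rangle\ge1$.

### B.2 The loss

Let $\Theta=\{\theta\in\mathbb R_{\ge0}^{q^2}:|\theta|\le R\}$ and $\mathcal D=[0,1]^{q^2}$, which is a translated $\ell_\infty$ ball. Draw distinct codewords $u_1,\dots,u_Q$ uniformly at random. Define
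$$y(\delta)=\frac{R'\sqrt q\,\delta}{q+|\delta|_1},\qquad s_j=\langle u_j,\theta\rangle\ge0,\qquad a_j=\langle u_j,y(\delta)\rangle\ge0,\qquad s_0=2\tau.$$
Since $|\delta|^2\le|\delta|_1$, we have $|y(\delta)|\le R'$.

Give index $j\in[Q]$ the *height* $\beta_j=(1+\mathrm{ord}_2\,j)/K\in[1/K,1]$, where $\mathrm{ord}_2$ is the 2-adic valuation. There are $K$ heights, and **between two indices of equal height lies a strictly higher one**.

We use three scalar functions:

- $\pi(a)=(3-a)_+^2$.
- $\chi$ is a nondecreasing $C^{1,1}$ step from 0 on $s\le\tau$ to 1 on $s\ge2\tau$, with $\chi'\le2/\tau$ and $|\chi''|\le4/\tau^2$.
- $\psi$ vanishes on $s\le2\tau$, and $\psi''(s)=\min\{1,(s-2\tau)/\tau\}$ beyond.

Direct integration gives $\psi'^2\le2\psi$, $(s-2\tau)\psi'(s)\le3\psi(s)$ and $\psi'(10\tau)\ge1/(3K)$. Put
$$E_j=\sum_{k\ge j}\psi(s_k),\qquad f_j=\beta_j-s_j-E_j .$$

The *scores* are $g_{jJ}=f_j-\pi(a_J)$ for $1\le j\le J\le Q$, together with $g_\emptyset=-1$. Let
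$$S(g)=\max_p\Big\{\langle p,g\rangle-\frac\tau2|p|^2\Big\},$$
where $p$ ranges over probability vectors. The maximizer $p=\nabla S(g)$ is the projection of $g/\tau$ onto the simplex. It is supported on scores within $\tau$ of the largest. Every example has the same loss,
$$\phi(\theta,\delta)=3+S(g)-\eta\sum_{J=1}^Q\chi(s_{J-1})\pi(a_J).$$

**Lemma 4.** *We have $0\le\phi\le4$ and $|\nabla_\theta\phi|\le5$. A2 holds with $\rho=3$. The full gradient is bounded and Lipschitz, with constants $K^{O(1)}$.*

**Proof.** The last sum has at most $m_1+1$ nonzero terms. Including the factor $\eta$, its value, $\theta$-gradient and $\theta$-curvature are $o(1)$. Since $-1-\tau/2\le S\le1$, the range follows.

Each $E_j$ has a 2-Lipschitz gradient, by the Gram bound. So $S(g)$ is a maximum of 2-weakly convex functions of $\theta$, which gives A2.

If $p_{jJ}>0$, then $g_{jJ}\ge-1-\tau$. Hence
$$s_j+E_j\le3,\qquad a_J>1.\tag{3}$$
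For such $j$, $|\nabla f_j|\le1+\sqrt{4E_j}<4.5$, which bounds $\nabla_\theta\phi$.

Next we bound the support of $p$. By (3), at most $m_2$ values of $J$ occur. Fix $J$, and consider a run of consecutive indices $k$ with $s_k<\tau$. On this run $E_k$ is constant. If two supported indices $j<j'$ lay in it, some $k\in[j,j']$ would have $\beta_k\ge\min(\beta_j,\beta_{j'})+1/K$. Then $f_k>\min(f_j,f_{j'})+\tau$, contradicting that both are supported. So at most $2m_1+1$ values of $j$ occur with each $J$.

To compare $p$ at two points, restrict to the union of the two supports, which has size $K^{O(1)}$. Projection is nonexpansive, and every score has a bounded, Lipschitz gradient with constants $K^{O(1)}$. The last assertion follows. ∎

### B.3 Stationary attacks

Fix $\theta$ with $s_Q<2\tau$, and let
$$J^*=1+\max\{k\ge0:s_k\ge2\tau\}\le Q.$$
Call $j$ *leading* if $f_j\ge f_k-2\tau$ for all $k\le\max(j,J^*)$.

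**Lemma 5.** *There is $\nu_0=K^{-O(1)}$ such that, if an example's attack residual is at most $\nu_0$, its vector $p$ is supported on pairs $(j,J)$ with $j$ leading.*

**Proof.** Let
$$b_J=\frac{\partial\phi}{\partial a_J}=2(3-a_J)_+\Big(\sum_jp_{jJ}+\eta\chi(s_{J-1})\Big)\ge0 .$$
Since $2a(3-a)\le4.5$, we have $\sum_Ja_Jb_J\le9$.

Let $\delta^*=\sqrt q\,u_{J^*}\in\mathcal D$, so that $y(\delta^*)=\frac{R'}2u_{J^*}$. The derivative of $y$ at $\delta$ in direction $\delta^*-\delta$ is
$$\frac{2q}{q+|\delta|_1}\big(y(\delta^*)-y(\delta)\big),$$
and the prefactor is at least $1/q$. If $\pi(a_{J^*})>\tau$, then $b_{J^*}\ge2\eta\sqrt\tau$, and so
$$\langle\nabla_\delta\phi,\delta^*-\delta\rangle\ge(R'\eta\sqrt\tau-9)/q\ge1/q .$$
By (2), the residual then exceeds a suitable $\nu_0$.

Hence $\pi(a_{J^*})\le\tau$, and the largest score is at least $\max_{k\le J^*}f_k-\tau$. This is positive, because $f_{J^*}\ge1/K-2\tau$. So $p_\emptyset=0$, and every supported pair $(j,J)$ has $f_j\ge\max_{k\le J^*}f_k-2\tau$. Comparing with the pairs $(k,J)$ also gives $f_j\ge f_k-\tau$ for $k\le j$. ∎

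The next lemma says that the gradients of leading attacks cannot cancel, however many examples are averaged.

**Lemma 6.** *Let $p_j\ge0$ be weights on leading indices with total mass at least $1/2$. Put $P_k=\sum_{j\le k}p_j$ and $\kappa_k=p_k+\psi'(s_k)P_k$. Then $|\kappa|\ge1/(12\sqrt K)$.*

**Proof.** Call $k$ *large* if $s_k\ge10\tau$. For $k>j$ we have $f_k-f_j\ge\beta_k-\beta_j-s_k$. Therefore:

$(*)$ If $j$ is leading, $j<k\le J^*$ and $\beta_k>\beta_j$, then $k$ is large.

We assign a large *partner* $k(j)\ge j$ to all but $2K$ of the leading indices.

- A large leading index is its own partner.
- List the other leading indices $j\le J^*$ in increasing order. By $(*)$, their heights never increase. If consecutive ones $j<j'$ have equal height, a higher index lies between them. It is large by $(*)$, and we make it the partner of $j$. At most $K$ indices in this list have no partner.
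- For $k\ge J^*$ we have $\beta_k-2\tau\le f_k\le\beta_k$. If two leading indices beyond $J^*$ had equal height, the higher index between them would stop the later one from leading. So there are at most $K$ of these.

Let $X$ be the set of leading indices without a partner. If $X$ has mass at least $1/4$, then $|\kappa|^2\ge1/(32K)$ by Cauchy–Schwarz.

Otherwise the partnered indices have mass at least $1/4$. Each index is a partner at most twice, so
$$\sqrt2\,|\kappa|^2\ge\sum_{j\text{ partnered}}\kappa_j\kappa_{k(j)}\ge\frac1{3K}\sum_{j\text{ partnered}}p_jP_j\ge\frac1{3K}\cdot\frac12\cdot\frac1{16}.\qquad\blacksquare$$

**Lemma 7.** *If $s_Q<2\tau$ and $\mathcal R_\delta\le\nu_0/2$, then $\mathcal R_\theta\ge1/(72\sqrt K)$.*

**Proof.** For one example, write $p_j=\sum_Jp_{jJ}$. Then
$$-\frac{\partial\phi}{\partial s_k}=p_k+\psi'(s_k)\sum_{j\le k}p_j+\eta\chi'(s_k)\pi(a_{k+1})\ge0,$$
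where the last term is absent for $k=Q$. So $G=-\nabla_\theta F$ is a nonnegative combination of the $u_k$. At least half of the examples satisfy Lemma 5. Apply Lemma 6 to their contribution to the average. Since codewords have nonnegative inner products, $|G|\ge1/(12\sqrt K)$.

Next we bound $\langle G,\theta\rangle$. Fix a supported $j$ of any example, and put $x=R^{-2/3}$. Split the sum $\sum_{k\ge j}s_k\psi'(s_k)$ in two:

- Terms with $s_k\le(2+x)\tau$ total at most $\frac32m_1x^2\tau^2=3R^{2/3}$.
- The other terms total at most $9E_j/x\le27R^{2/3}$, by (3).

The term $s_j$ is at most 3, and the $\chi'$ terms contribute at most $36\eta m_1\le1$. Hence, for large $K$,
$$\langle G,\theta\rangle\le30K^{4/3}+4\le R|G|/2 .$$
The point $\theta'=RG/|G|$ lies in $\Theta$, and $\langle G,\theta'-\theta\rangle\ge R|G|/2$. Now (2) gives $\mathcal R_\theta\ge|G|/6$. ∎

### B.4 Hiding the last codeword

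A query *touches* a codeword $u$ if $\langle u,\theta\rangle\ge\tau$ or $\langle u,y(\delta)\rangle\ge1$. It touches at most $m_1+m_2$ codewords.

Let $\phi^{(t)}$ be the construction with $Q$ replaced by $t$. If a query touches none of $u_t,\dots,u_Q$, then $\phi=\phi^{(t)}$ near it. Indeed, $\psi(s_k)=\chi(s_k)=0$ for $k\ge t$, and pairs with $J\ge t$ are unsupported by (3).

Consider the run in which query $t$ is answered using $\phi^{(t)}$. Count the output model, with $\delta=0$, as one more query, so there are at most $Q$ queries. In this run, query $t$ depends only on $u_1,\dots,u_{t-1}$ and the algorithm's coins. The probability that some query $t$ touches some $u_k$ with $k\ge t$ is at most
$$Q^2(m_1+m_2)/(q^K-Q)=o(1).$$
Outside this event, the run coincides with the real one and the output has $s_Q<\tau$. Lemma 7 completes the proof. ∎

## C Proof of Theorem 3

On $\mathbb R^m$ use the inner product $\langle x,y\rangle=\frac1m\sum_ax_ay_a$ and its norm $\|\cdot\|$, and take gradients in this inner product. Let $\mathcal X=[-1,1]^m$. Fix a smooth nondecreasing step $\sigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

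Call a map *tame* if its entries are bounded and it is Lipschitz in the normalized norms, with constants independent of $m$. Sums, entrywise products, compositions and normalized inner products of tame maps are tame.

### C.1 A smooth map with hidden fixed points

**Lemma 8.** *There is a random $C^1$ map $G:\mathcal X\to\mathcal X$ with the following properties, with probability $1-o(1)$ as $m\to\infty$.*

1. *The maps $G(x)$ and $DG(x)^\top b$ are tame for $x,b\in\mathcal X$.*
2. *Any given algorithm making at most $\frac15\lfloor e^{m/10^5}\rfloor$ evaluations of $(G,DG)$ evaluates only points with $\|G(x)-x\|>1/100$.*

**Proof.** Let $Q=\lfloor e^{m/10^5}\rfloor$ and $v_0=0$, and draw $v_1,\dots,v_Q$ independently and uniformly from $\{\pm1\}^m$. By Hoeffding's inequality, with probability $1-o(1)$ all $|\langle v_i,v_j\rangle|\le0.01$ for $i\ne j$.

Let $I_j=[v_j,v_{j+1}]$ for $0\le j<Q$. Testing against $v_j+v_{j+1}$ shows that
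$$\mathrm{dist}(I_j,\lambda I_i)>0.6\qquad\text{for }i\le j-2,\ \lambda\in[0,1].\tag{4}$$

Parametrize the path by $v(j+s)=(1-\sigma(s))v_j+\sigma(s)v_{j+1}$ for $s\in[0,1]$, and keep it constant outside $[0,Q]$. For $u>0$ define
$$\omega_j^u(x)=1-\sigma\big(\mathrm{dist}(x,I_j)^2/u^2-1\big),\qquad A_u=1-\prod_j(1-\omega_j^u).$$
Then set
$$t(x)=\frac{\sum_jj\,\omega_j^{0.1}(x)}{\sum_j\omega_j^{0.1}(x)},\qquad G(x)=A_{0.02}(x)\;v\big(t(x)-4+8A_{0.01}(x)\big),$$
with $G=0$ where $A_{0.02}=0$. The denominator of $t$ is at least 1 within distance $0.1$ of the path. By (4), $|t(x)-j|\le1$ within distance $0.1$ of $I_j$.

*Tameness.* At most two segments affect $G$ near any point. The gradient of $\mathrm{dist}(x,I_j)^2$ is $2(x-\Pi_{I_j}x)$, which is tame. So locally $G=\sum_kw_kv_k$, with $O(1)$ terms and with $w_k$ and $\nabla w_k$ tame. Since $DG^\top b=\sum_k\langle v_k,b\rangle\nabla w_k$ and $\mathcal X$ is convex, part 1 follows.

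*Fixed points.* Suppose $\|G(x)-x\|\le0.01$.

If $G(x)$ is off the path, then $0<A_{0.02}(x)<1$ and $A_{0.01}(x)=0$. So $G(x)=\lambda v(t(x)-4)$ for some $\lambda\in(0,1)$, and $t(x)>5$, since otherwise $G(x)\in I_0$. Also $x$ is within $0.03$ of some $I_j$ with $t(x)\le j+1$. This contradicts (4).

Hence $G(x)$ is on the path, and $x$ is within $0.01$ of some $I_j$. Then $G(x)=v(t(x)+4)$, and (4) forces $j\ge Q-2$.

*Hiding.* Say that $x$ touches $v_k$ if $|\langle x,v_k\rangle|\ge1/4$. A point within $0.15$ of $I_j$, with $j\ge1$, touches $v_j$ or $v_{j+1}$. So if $x$ touches no $v_k$ with $k>l$, then near $x$ the map $G$ uses only $I_0,\dots,I_l$ and $v_1,\dots,v_{l+4}$.

Answer evaluation number $k$ using only the segments up to $I_{4(k-1)}$. In this run the $k$th point is independent of every $v_j$ with $j>4(k-1)$. It touches a given one with probability at most $2e^{-m/32}$. A union bound shows that, with probability $1-o(1)$, the run is the real one and never touches $v_{Q-2}$, $v_{Q-1}$ or $v_Q$. This proves part 2. ∎

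### C.2 One example

The following game adapts the gadget of Bernasconi and Castiglioni [2026]. Let $p=2\cdot10^5$, $P=10^{11}$ and $c_1=10^{-10}$. Let $W$ be a large integer constant, chosen below.

A *gate* is a pair $g=(a,l)\in[m]\times[p]$. For each gate and each integer $|i|\le PW$, the model holds $x_{gi}\in\mathcal X$ and the attacker holds $y_{gi}\in\mathcal X$. The model's squared norm is $\mathrm{avg}_g\sum_i\|x_{gi}\|^2$, and likewise for the attacker. After rescaling coordinates, both domains are Euclidean cubes of dimension $O(m^2)$ and diameter $O(1)$.

Put $D_{gi}=\|x_{gi}-y_{gi}\|\le2$ and define
$$E_g=\frac1P\sum_iD_{gi}^2,\qquad B_g=\frac1P\sum_i\langle x_{gi}-G(x_{gi}),\,x_{gi}-y_{gi}\rangle,$$
$$\xi_a=-1+\frac2p\sum_l\sigma\Big(\frac{E_{(a,l)}}{c_1}-1\Big),\qquad s_{(a,l)}=\sigma\Big(\frac p2\big(G_a(\xi)+1\big)-l+1\Big),$$
$$f=\mathrm{avg}_g\Big[s_gB_g+\frac1{P^2}\sum_ii\,D_{gi}^2\Big].$$

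By the chain rule, the gradient of $f$ in the block $(x_{gi},y_{gi})$ is $1/P$ times the gradient of
$$u_{gi}(x,y)=s_g\langle x-G(x),x-y\rangle+M_{gi}\|x-y\|^2,$$
with $s_g$ and $M_{gi}=i/P+\mu_g$ held fixed. Here
$$\mu_{(a,l)}=\frac2{c_1}\sigma'\Big(\frac{E_{(a,l)}}{c_1}-1\Big)\big[DG(\xi)^\top b\big]_a,\qquad b_a=\frac12\sum_l\sigma'\Big(\frac p2(G_a(\xi)+1)-l+1\Big)B_{(a,l)}.$$
All these maps are tame. So $f$, its gradient, and the Lipschitz constant of its gradient are bounded by absolute constants.

Define the *gap* of $f$ at $(x,y)$ as
$$\max_{x'}\langle\nabla_xf,x-x'\rangle+\max_{y'}\langle\nabla_yf,y'-y\rangle .$$

**Lemma 9.** *There is an absolute constant $c_2>0$ such that the gap is at least $c_2$ whenever $\|G(z)-z\|>1/100$ for $z=\xi$ and for every $z=x_{gi}$.*

**Proof.** Let $e_{gi}\ge0$ be the gap of $u_{gi}$. Put $e_g=\sum_ie_{gi}$ and $\bar e=\mathrm{avg}_g\,e_g$. The gap of $f$ is $\bar e/P$.

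Test the direction $x'=y$ if $M_{gi}\ge0$, and $y'=x$ otherwise. This gives, with $C_1$ absolute,
$$2|M_{gi}|D_{gi}^2\le e_{gi}+C_1s_gD_{gi}.\tag{5}$$
If $s_g=1$ and $|M_{gi}|\le1$, testing $y'=G(x)$ gives
$$e_{gi}\ge10^{-4}-6D_{gi}.\tag{6}$$

Call a gate *good* if $e_g\le10^{-5}/P$ and $|\mu_g|\le W-1$. Good gates copy $s_g$ when it is 0 or 1:

- If $s_g=1$, at least $2P$ indices have $|M_{gi}|\le1$. By (6), each has $D_{gi}\ge10^{-5}$, so $E_g\ge2c_1$.
- If $s_g=0$, at most two indices have $|M_{gi}|<1/P$. Applying (5) to the others gives $E_g\le8/P+e_g/2\le c_1$.

We now show that most gates are good when $\bar e$ is small. If $|M_{gi}|\ge1$, then (5) gives $D_{gi}\le C_1/|M_{gi}|+\sqrt{e_{gi}}$. At most $2P+1$ indices have $|M_{gi}|<1$. The values $M_{gi}$ are spaced $1/P$ apart, so, whatever the value of $\mu_g$,
$$|B_g|\le\frac2P\sum_iD_{gi}\le C\big(\log W+\sqrt{We_g}\big).$$
Consequently $\mathrm{avg}_g\,\mu_g^2\le Cp(\log^2W+W\bar e)$, with $C$ independent of $W$.

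Choose $W$ large, and suppose $\bar e$ is below a sufficiently small constant. By Markov's inequality, at most a fraction $2/p^2$ of the gates are not good. So, for all but a fraction $2/p$ of the coordinates $a$, every gate $(a,l)$ is good.

For such $a$, the gates record $G_a(\xi)$ in unary, and $|\xi_a-G_a(\xi)|\le2/p$. Hence $\|\xi-G(\xi)\|^2\le12/p<10^{-4}$. This contradicts the hypothesis, so $\bar e$ is at least an absolute constant. ∎

### C.3 A batch of $N$ examples

Let $\Theta$ be the product of $N$ copies of the model cube, and set $\phi_i(\theta,\delta_i)=f(\theta^{(i)},\delta_i)$. After a shift and division by an absolute constant, this is a normalized instance with $L=1$.

A query can be simulated with $O(m)$ evaluations of $(G,DG)$. Append $O(Nm)$ evaluations at the points $x_{gi}$ and $\xi$ determined by the output. For small $c$, the total is within the budget of Lemma 8. So, with probability $1-o(1)$, Lemma 9 applies to every example, and each has gap $\Omega(1)$.

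If the attacker accounts for half the gap in at least $N/2$ examples, then (2) gives $\mathcal R_\delta=\Omega(1)$.

Otherwise the model accounts for half the gap in at least $N/2$ examples. Projection onto $\Theta$ acts blockwise, and the gradient of $F$ in block $i$ is $\nabla_{\theta^{(i)}}\phi_i/N$. By (2), each of these blocks has residual $\Omega(1/N)$. Summing squares gives $\mathcal R_\theta^2=\Omega(1/N)$. ∎
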